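\documentclass[11pt,a4paper]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\op}{o_{P}}
\newcommand{\Gt}{\widetilde{\boldsymbol G}}
\newcommand{\hw}{\widehat{\boldsymbol w}}
\newcommand{\ws}{\boldsymbol w_*}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title[A Primal Proof of the HDLSS Limit of the SVM with Outliers]{A Short Primal Proof of the HDLSS Limit\\of the Hard-Margin Linear SVM with Outliers}
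\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Nakayama recently found the limit of the hard-margin linear support vector machine trained on a fixed number of contaminated observations of growing dimension. We give a simpler proof. Two scalar equations define a weighted centroid for each class. The hyperplane bisecting the two centroids almost satisfies the margin constraints, and expanding one square shows that its normal vector is close to the optimal one. The intercept and the discriminant function then follow from the Cauchy--Schwarz inequality. One argument covers one-sided and two-sided contamination in every regime, and it does not use the support vectors of the fitted classifier. It recovers the closed-form solutions and the convergence of the dual value and weights, under a scale condition weaker than the original ones.
\end{abstract}

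\maketitle

\section{Introduction}

In gene-expression studies and similar applications, a few observations carry thousands of coordinates each. The inner products of such high-dimension, low-sample-size (HDLSS) data are nearly deterministic \citep{hall2005,ahn2007}, so the behavior of a classifier can often be computed explicitly. For the hard-margin linear support vector machine (SVM) of \citet{cortes1995}, \citet{hall2005} argued through the centroids of two limiting simplices, and \citet{nakayama2017} obtained the limiting weights and bias from the dual problem. \citet{nakayama2026a} treated spiked covariances, using continuity of the solution at a positive definite limit of the Gram matrix.

\citet{nakayama2026b} added outliers to the training set. The main result of that paper is a closed-form limit for the dual value, dual weights, intercept, and discriminant function, in which the outliers of each class appear through a single effective distance. It is stated as Theorems 5.1, 5.5, 6.2, and 6.3 for one contaminated class and as Theorems 7.2 and 7.4 for two. The proof, which is the only one we know, works in the dual. It reduces the limiting problem to two or four variables, encloses the random objective between two deterministic ones, proves convergence of the maximizer by strong concavity, and extracts the intercept from the Karush--Kuhn--Tucker (KKT) equations of the random problem. The continuity argument is not directly available here, because the normalized Gram matrix may degenerate or be unbounded.

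Must one control the random dual solution in order to find the classifier? We show that it is enough to write down a candidate hyperplane and evaluate it at the training points. This paper contributes three things.
\begin{itemize}
\item We obtain the limiting solution from one pair of scalar equations (Lemma~\ref{lem:weights} and Theorem~\ref{thm:exact}). Every regime follows by substitution (Corollary~\ref{cor:explicit}).
\item We derive the limits of the margin, intercept, and discriminant function from the primal constraints alone (Theorem~\ref{thm:main}). Convergence of the dual weights becomes a short consequence (Theorem~\ref{thm:dual}).
\item We replace the two original scale assumptions by one condition that holds in both original settings.
\end{itemize}

The limiting formulas are those of \citet{nakayama2026b}, and so is the moment estimate in Lemma~\ref{lem:gram}, which we reprove. The underlying geometry is classical. The SVM bisects the shortest segment between the convex hulls of the classes \citep{bennett2000}, and nearest-point algorithms certify a candidate by testing it against the vertices \citep{gilbert1966,keerthi2000}. A related description of the maximum-margin direction, as a weighted average of clean and mislabeled contributions, is given by \citet{hashimoto2025} for classifiers without intercept. What we add is the candidate for the contaminated model and the observation that the same test determines its intercept.

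Apart from elementary tools, we quote only the SVM duality relations \eqref{eq:duality}, and only for conclusions that concern the dual problem.

\section{Setup}

\subsection{Populations and outliers}
The training vectors $\bs x_1,\ldots,\bs x_N\in\mathbb R^d$ are independent. Class $i\in\{1,2\}$ has index set $K_i=I_i\cup O_i$ and label $t_j=(-1)^i$. The $n_i\ge1$ inliers in $I_i$ come from a population $\Pi_i$ with mean $\bs\mu_i$ and covariance $\bs\Sigma_i$. An outlier $k\in O_i$ has mean $\bs\mu_{0k}$ and covariance $\bs\Sigma_{0k}$. Either $O_i$ may be empty. Write $I=I_1\cup I_2$ and $O=O_1\cup O_2$. The index sets stay fixed as $d\to\infty$. Put
\[
\bs\mu=\bs\mu_1-\bs\mu_2,\quad
\bs\mu_*=\frac{\bs\mu_1+\bs\mu_2}{2},\quad
\Delta=\norm{\bs\mu}^2,\quad p=\frac\Delta4,\quad
\tau_i=\frac{\tr\bs\Sigma_i}{n_i},\quad
\Delta_*=\Delta+\tau_1+\tau_2.
\]
For $k\in O$, let $\bs\nu_k=\bs\mu_{0k}-\bs\mu_*$ and $D_k=\norm{\bs\nu_k}^2+\tr\bs\Sigma_{0k}$. For $j\in I_i$, let $D_j=n_i\tau_i$. As in the original model, $\Delta_*>0$ and $D_k>0$ for $k\in O$. Finally, define
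\[
\kappa_i=\Big(\sum_{k\in O_i}D_k^{-1}\Big)^{-1},\qquad
A_i=\kappa_i+p+\tau_i,\qquad
\rho_i=\frac{\kappa_i}{A_i}(p+\tau_i),
\]
with $\kappa_i=\infty$ and $\rho_i=p+\tau_i$ when $O_i=\varnothing$.

\subsection{Hard-margin linear SVM}
Let $\bs z_j=t_j(\bs x_j-\bs\mu_*)$. With the intercept measured at $\bs\mu_*$, the discriminant function is $\widehat y(\bs x)=\hw^\T(\bs x-\bs\mu_*)+\widehat c$, where $(\hw,\widehat c)$ minimizes $\norm{\bs w}$ subject to
\begin{equation}\label{eq:primal}
\bs w^\T\bs z_j+t_jc\ge1\qquad(j=1,\ldots,N).
\end{equation}
The dual problem maximizes $L(\bs\alpha)=\one^\T\bs\alpha-\frac12\norm{\sum_j\alpha_j\bs z_j}^2$ over $\cC=\{\bs\alpha\ge0:\sum_jt_j\alpha_j=0\}$. Centering does not affect $L$, since $\sum_j\alpha_j\bs z_j=\sum_j\alpha_jt_j\bs x_j$ on $\cC$. If \eqref{eq:primal} is feasible, both problems have solutions, and every dual maximizer $\widehat{\bs\alpha}$ satisfies \citep{cortes1995}
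\begin{equation}\label{eq:duality}
\hw=\sum_j\widehat\alpha_j\bs z_j,\qquad
\one^\T\widehat{\bs\alpha}=\norm{\hw}^2=2\max_{\cC}L.
\end{equation}

\subsection{Assumptions}
Let $\bs\varepsilon_j=\bs x_j-\Ex\bs x_j$. We use three conditions.
\begin{description}
\item[(A1)] For $i,l\in\{1,2\}$ and $j\in I$, each of $\tr(\bs\Sigma_i\bs\Sigma_l)$, $\bs\mu^\T\bs\Sigma_i\bs\mu$, and $\Var(\norm{\bs\varepsilon_j}^2)$ is $o(\Delta_*^2)$.
\item[(A2)] For $i\in\{1,2\}$, $k\in O$, and $l\in O\setminus\{k\}$, the products $\bs\mu^\T\bs\nu_k$ and $\bs\nu_k^\T\bs\nu_l$ are $o(\Delta_*)$; each of
\[
\bs\mu^\T\bs\Sigma_{0k}\bs\mu,\quad
\bs\nu_k^\T\bs\Sigma_i\bs\nu_k,\quad
\tr(\bs\Sigma_i\bs\Sigma_{0k}),\quad
\bs\nu_k^\T\bs\Sigma_{0l}\bs\nu_k,\quad
\tr(\bs\Sigma_{0k}\bs\Sigma_{0l})
\]
is $o(\Delta_*^2)$; and $\bs\nu_k^\T\bs\Sigma_{0k}\bs\nu_k$ and $\Var(\norm{\bs\varepsilon_k}^2)$ are $o(D_k^2)$.
\item[(S)] $\Delta_*=O(\rho_1+\rho_2)$.
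\end{description}
Conditions (A1) and (A2) are taken unchanged from \citet{nakayama2026b}, and (S) holds in both settings of that paper. The one-sided theorems assume $O_1=\varnothing$ and (A3), namely $\tau_2=O(\Delta+\tau_1)$. Then $\Delta_*=O(p+\tau_1)=O(\rho_1)$. The two-sided theorem also assumes (A4), namely that each finite $\kappa_i$ has the exact order of $\Delta_*$. Then $\kappa_i/A_i$ is bounded away from zero, so $\rho_1+\rho_2$ is at least a positive constant times $2p+\tau_1+\tau_2\ge\Delta_*/2$.

\subsection{Notation guide}
The quantities in Table~\ref{tab:notation} are constructed in Section~\ref{sec:limit}. They are deterministic and may vary with $d$.
\begin{table}[htbp]
\centering
\caption{Quantities describing the limit.}\label{tab:notation}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$\lambda_j$ & Weight of point $j$ in the centroid of its class.\\
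$u_i$ & Total weight of the inliers in centroid $i$.\\
$h=h_1+h_2$ & Limiting squared distance between the centroids.\\
$F^*,\ \bs\alpha^*$ & Limiting dual value and dual weights.\\
$a^*,b^*,s_1^*,s_2^*$ & Sums of $\bs\alpha^*$ over $I_1,I_2,O_1,O_2$.\\
$c^*,\ y_i^*$ & Limiting intercept and limiting score on $\Pi_i$.\\
\bottomrule
\end{tabular}
\end{table}

\section{Geometric representation}

Define the $N\times N$ matrices $\bs G$, $\Gt$, and $\bs R=\bs G-\Gt$ by
\[
G_{jk}=\bs z_j^\T\bs z_k,\qquad
\widetilde G_{jk}=p\,1_{\{j,k\in I\}}+D_j1_{\{j=k\}},
\]
and write $\norm{\bs\theta}_{\widetilde G}^2=\bs\theta^\T\Gt\bs\theta=p(\sum_{j\in I}\theta_j)^2+\sum_jD_j\theta_j^2$.

\begin{lemma}[Inner products]\label{lem:gram}
Under (A1) and (A2), $\Ex\norm{\bs z_j}^2=\widetilde G_{jj}$, and there is $\epsilon=\op(1)$ such that $|R_{jk}|\le\epsilon(\Delta_*+D_j1_{\{j=k\}})$ for all $j,k$.
\end{lemma}
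\begin{proof}
The mean $\bs m_j$ of $\bs z_j$ is $-\bs\mu/2$ for an inlier and $t_j\bs\nu_j$ for an outlier. Hence $\Ex R_{jj}=0$, and (A2) gives $\Ex R_{jk}=o(\Delta_*)$ for $j\ne k$. If $\bs S_j$ denotes the covariance of $\bs z_j$, then
\begin{align*}
\Var G_{jk}&=\bs m_j^\T\bs S_k\bs m_j+\bs m_k^\T\bs S_j\bs m_k+\tr(\bs S_j\bs S_k)\qquad(j\ne k),\\
\Var G_{jj}&\le8\bs m_j^\T\bs S_j\bs m_j+2\Var(\norm{\bs\varepsilon_j}^2).
\end{align*}
By (A1) and (A2), these are $o(D_j^2)$ when $j=k\in O$ and $o(\Delta_*^2)$ otherwise. Apply Chebyshev's inequality to the $N^2$ entries.
\end{proof}

\section{The limiting dual problem}\label{sec:limit}

\subsection{Two weighted centroids}
We give each class total weight one, of which its inliers receive $u_i$. With $x_+=\max(x,0)$, let $(u_1,u_2)$ solve
\begin{equation}\label{eq:u}
u_1=\frac{(\kappa_1-pu_2)_+}{A_1},\qquad
u_2=\frac{(\kappa_2-pu_1)_+}{A_2},
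\end{equation}
where equation $i$ reads $u_i=1$ if $\kappa_i=\infty$. Since $p<A_i$, the right-hand sides define a contraction of $[0,1]^2$ in the maximum norm, so there is exactly one solution. Put
\[
\ell_i=p(u_1+u_2)+\tau_iu_i,\qquad
h_i=\min(\kappa_i,\ell_i),\qquad
\lambda_j=\begin{cases}u_i/n_i,&j\in I_i,\\ h_i/D_j,&j\in O_i.\end{cases}
\]

\begin{lemma}[Centroid weights]\label{lem:weights}
For each class, $\sum_{j\in K_i}\lambda_j=1$ and $h_i\ge\rho_i$. For $j\in K_i$, we have $(\Gt\bs\lambda)_j\ge h_i$, with equality if $\lambda_j>0$.
\end{lemma}
\begin{proof}
The entry $(\Gt\bs\lambda)_j$ equals $\ell_i$ on $I_i$ and $h_i$ on $O_i$. If $\kappa_i=\infty$, then $u_i=1$ and $h_i=\ell_i\ge p+\tau_i$, which proves everything. Otherwise, \eqref{eq:u} says that $\ell_i\ge\kappa_i(1-u_i)$, with equality if $u_i>0$. Therefore
\begin{equation}\label{eq:h}
h_i=\kappa_i(1-u_i),
\end{equation}
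and $h_i=\ell_i$ if $u_i>0$. The outliers have total weight $h_i/\kappa_i=1-u_i$, and $u_i\le\kappa_i/A_i$ gives $h_i\ge\rho_i$.
\end{proof}

\begin{remark}
The limiting squared distance between two centroids with inlier weights $u_1,u_2$ is $p(u_1+u_2)^2+\sum_i\{\tau_iu_i^2+\kappa_i(1-u_i)^2\}$. Minimizing it in each coordinate suggests \eqref{eq:u}. The proofs do not rely on this interpretation.
\end{remark}

\subsection{Exact solution}
Let $h=h_1+h_2\ge\rho_1+\rho_2>0$, and define
\begin{equation}\label{eq:star}
F^*=\frac2h,\quad
\bs\alpha^*=F^*\bs\lambda,\quad
c^*=\frac{h_1-h_2}{h},\quad
P^*=F^*p(u_1+u_2),\quad
y_i^*=(-1)^iP^*+c^*.
\end{equation}
The sums of $\bs\alpha^*$ over $I_1$, $I_2$, and $O_i$ are $a^*=F^*u_1$, $b^*=F^*u_2$, and $s_i^*=F^*(1-u_i)$.

The limiting dual objective is $\widetilde L(\bs\alpha)=\one^\T\bs\alpha-\frac12\norm{\bs\alpha}_{\widetilde G}^2$. \citet{nakayama2026b} states the solution in terms of the reduced objective
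\[
F_2=a+b+s_1+s_2-\tfrac12Q_2,\qquad
Q_2=p(a+b)^2+\tau_1a^2+\tau_2b^2+\kappa_1s_1^2+\kappa_2s_2^2,
\]
on nonnegative vectors with $a+s_1=b+s_2$. The variable $s_i$ is omitted when $O_i=\varnothing$.

\begin{theorem}[Solution of the limiting problem]\label{thm:exact}
The vector $\bs\alpha^*$ lies in $\cC$ and satisfies the KKT conditions with multiplier $c^*$:
\begin{equation}\label{eq:margin}
(\Gt\bs\alpha^*)_j+t_jc^*\ge1,\quad\text{with equality if }\alpha_j^*>0.
\end{equation}
It maximizes $\widetilde L$ on $\cC$, and $(a^*,b^*,s_1^*,s_2^*)$ is the unique maximizer of $F_2$. Both maxima equal $F^*$.
\end{theorem}
\begin{proof}
Each class has mass $F^*$, and $F^*h_i=1-(-1)^ic^*$, so \eqref{eq:margin} restates Lemma~\ref{lem:weights}. Summing it against $\bs\alpha\in\cC$ gives $\bs\alpha^\T\Gt\bs\alpha^*\ge\one^\T\bs\alpha$, and both sides equal $2F^*$ at $\bs\alpha=\bs\alpha^*$. Thus $\widetilde L(\bs\alpha^*)=F^*$ and
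\[
0\le\norm{\bs\alpha-\bs\alpha^*}_{\widetilde G}^2
\le\norm{\bs\alpha}_{\widetilde G}^2-2\,\one^\T\bs\alpha+2F^*
=2\{F^*-\widetilde L(\bs\alpha)\}.
\]
On vectors with entries $a/n_1$, $b/n_2$, and $s_i\kappa_i/D_k$, which include $\bs\alpha^*$, the functions $\widetilde L$ and $\norm{\cdot}_{\widetilde G}^2$ equal $F_2$ and $Q_2$. So $\max F_2=F^*$, and the difference $(a,b,s_1,s_2)$ between any maximizer and the stated one has $Q_2=0$. This forces $s_1=s_2=0$, then $a=b$, and then $\Delta_*a^2=0$.
\end{proof}

The next corollary writes \eqref{eq:star} in the form given by \citet[Theorems 5.1, 6.3, and 7.2]{nakayama2026b}. It is not needed for the convergence proof. Put
\[
E=p(\tau_1+\tau_2)+\tau_1\tau_2,\qquad
H=\kappa_1\kappa_2\Delta_*+(\kappa_1+\kappa_2)E.
\]

\begin{corollary}[Explicit formulas]\label{cor:explicit}
If $O_i\ne\varnothing$, then $s_i^*=\{1-(-1)^ic^*\}/\kappa_i$. When both classes are contaminated, exactly one of three cases occurs.
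\begin{description}
\item[(N)] If $\kappa_1\ge p\kappa_2/A_2$ and $\kappa_2\ge p\kappa_1/A_1$, then
\begin{gather*}
F^*=\frac{2(A_1A_2-p^2)}{H},\qquad
c^*=\frac{\kappa_1\kappa_2(\tau_1-\tau_2)+(\kappa_1-\kappa_2)E}{H},\\
P^*=\frac{2p(2\kappa_1\kappa_2+\kappa_1\tau_2+\kappa_2\tau_1)}{H},\qquad
\tau_1a^*=1+c^*-P^*,\qquad \tau_2b^*=1-c^*-P^*.
\end{gather*}
\item[(B2)] If $\kappa_2<p\kappa_1/A_1$, then
\[
F^*=\frac2{\rho_1+\kappa_2},\qquad
c^*=\frac{\rho_1-\kappa_2}{\rho_1+\kappa_2},\qquad
a^*=\frac{1+c^*}{p+\tau_1},\qquad b^*=0.
\]
\item[(B1)] If $\kappa_1<p\kappa_2/A_2$, then (B2) holds with the classes interchanged and $-c^*$ in place of $c^*$.
\end{description}
When only class 2 is contaminated, write $\kappa=\kappa_2$ and $H_0=\kappa\Delta_*+E$. If $\kappa\ge p$, then
\begin{gather*}
F^*=a^*=\frac{2A_2}{H_0}=\frac2{\Delta_*}+\frac{2(2p+\tau_2)^2}{\Delta_*H_0},\qquad
b^*=\frac{2(\kappa-p)}{H_0},\qquad
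s_2^*=\frac{2(2p+\tau_2)}{H_0},\\
y_i^*=\frac{(-1)^i2p(2\kappa+\tau_2)+\kappa(\tau_1-\tau_2)+E}{H_0}.
\end{gather*}
If $\kappa<p$, then
\[
F^*=a^*=s_2^*=\frac2{p+\tau_1+\kappa},\qquad b^*=0,\qquad
y_i^*=\frac{(-1)^i2p+p+\tau_1-\kappa}{p+\tau_1+\kappa}.
\]
\end{corollary}
\begin{proof}
The first claim is \eqref{eq:h} multiplied by $F^*$. Case (B2) implies $\kappa_2<\kappa_1$ and (B1) implies the reverse, so they exclude each other. In (N), the solution of \eqref{eq:u} without positive parts is nonnegative, so it solves \eqref{eq:u}. With $i'=3-i$, it is
\[
u_i=\frac{\kappa_iA_{i'}-p\kappa_{i'}}{A_1A_2-p^2},\qquad
h_i=\ell_i=\frac{\kappa_i\{\kappa_{i'}(2p+\tau_i)+E\}}{A_1A_2-p^2}.
\]
In (B2), $(u_1,u_2)=(\kappa_1/A_1,0)$ and $(h_1,h_2)=(\rho_1,\kappa_2)$; (B1) is its mirror image. In the one-sided case, $(u_1,u_2)=(1,(\kappa-p)_+/A_2)$. For $\kappa<p$, this gives $(h_1,h_2)=(p+\tau_1,\kappa)$. For $\kappa\ge p$, it gives $A_2h_1=\kappa(2p+\tau_1)+E$ and $A_2h_2=\kappa(2p+\tau_2)$; note also that $A_2\Delta_*=H_0+(2p+\tau_2)^2$. Insert these values into \eqref{eq:star}.
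\end{proof}

\section{Transfer and classification}

\subsection{The discriminant function}
Let $\bs v_i=\sum_{j\in K_i}\lambda_j\bs z_j$ be the signed centroid of class $i$. Our candidate has intercept $c^*$ and normal vector
\[
\ws=\sum_j\alpha_j^*\bs z_j=F^*(\bs v_1+\bs v_2).
\]

\begin{theorem}[Limit of the SVM]\label{thm:main}
Assume (A1), (A2), and (S). Then \eqref{eq:primal} is feasible with probability tending to one, and
\[
\norm{\hw-\ws}^2=\op(F^*),\qquad
\max_{\cC}L=F^*\{1+\op(1)\},\qquad
\widehat c=c^*+\op(1).
\]
If $\bs x_0$ is drawn from $\Pi_i$ independently of the training set, then $\widehat y(\bs x_0)=y_i^*+\op(1)$.
\end{theorem}
\begin{proof}
Since $\Gt$ has nonnegative entries, Lemma~\ref{lem:weights} gives $\lambda_jD_j\le\lambda_j\widetilde G_{jj}\le h$ for every $j$. Together with (S), it also gives $\Delta_*=O(h)$. By Lemma~\ref{lem:gram},
\begin{equation}\label{eq:scores}
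|\ws^\T\bs z_j-(\Gt\bs\alpha^*)_j|=F^*|(\bs R\bs\lambda)_j|
\le\eta:=F^*\epsilon(2\Delta_*+h)=\op(1).
\end{equation}
We work on the event $\eta<1$. By \eqref{eq:margin} and \eqref{eq:scores}, the pair $(\ws,c^*)/(1-\eta)$ satisfies \eqref{eq:primal}. Hence the SVM exists and $\norm{\hw}\le\norm{\ws}/(1-\eta)$. Averaging over class $i$ with weights $\lambda_j$, first in \eqref{eq:margin} and \eqref{eq:scores} and then in \eqref{eq:primal}, yields
\begin{equation}\label{eq:average}
\ws^\T\bs v_i+(-1)^ic^*=1+\op(1),\qquad
\hw^\T\bs v_i+(-1)^i\widehat c\ge1\qquad(i=1,2).
\end{equation}

\emph{Normal vector.} Sum \eqref{eq:average} over $i$ and multiply by $F^*$. The intercepts cancel, leaving $\norm{\ws}^2=2F^*+\op(F^*)$ and $\hw^\T\ws\ge2F^*$. Therefore
\[
\norm{\hw-\ws}^2\le\frac{\norm{\ws}^2}{(1-\eta)^2}-4F^*+\norm{\ws}^2=\op(F^*).
\]
In particular, $\max_{\cC}L=\norm{\hw}^2/2=F^*\{1+\op(1)\}$.

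\emph{Intercept.} We have $\norm{\hw-\ws}=\op(h^{-1/2})$. Also $\norm{\bs v_i}=O_P(h^{1/2})$, because $\Ex\norm{\lambda_j\bs z_j}^2=\lambda_j^2\widetilde G_{jj}\le h$. By the Cauchy--Schwarz inequality, $(\hw-\ws)^\T\bs v_i=\op(1)$. Subtracting the two relations in \eqref{eq:average} now gives $(-1)^i(\widehat c-c^*)\ge-\op(1)$. This holds for both $i$, so $\widehat c-c^*=\op(1)$.

\emph{New observation.} Since $\Ex\norm{\bs x_0-\bs\mu_*}^2=p+n_i\tau_i=O(h)$, the same inequality gives
\[
\widehat y(\bs x_0)=\ws^\T(\bs x_0-\bs\mu_*)+c^*+\op(1).
\]
The vector $\bs z_0=(-1)^i(\bs x_0-\bs\mu_*)$ is one more independent signed inlier. The off-diagonal computation in Lemma~\ref{lem:gram} therefore gives $\bs z_j^\T\bs z_0=p\,1_{\{j\in I\}}+\op(h)$. Summing against $\bs\alpha^*$, whose total mass is $4/h$, shows that $\ws^\T\bs z_0=P^*+\op(1)$.
\end{proof}

\begin{corollary}[Misclassification and symmetry]
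Under the same assumptions, the error rate on $\Pi_i$ tends to zero if $\liminf(-1)^iy_i^*>0$, and to one if $\limsup(-1)^iy_i^*<0$. At most one class has $(-1)^iy_i^*<0$, and at most one has zero limiting inlier mass. If $\tau_1=\tau_2$ and $\kappa_1=\kappa_2$, then $y_i^*=(-1)^i\Delta/\Delta_*$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main}. Next, $y_2^*-y_1^*=2P^*\ge0$, and $(0,0)$ does not solve \eqref{eq:u}. In the symmetric case, uniqueness gives $u_1=u_2>0$. Then $h_1=h_2=\ell_1=u_1\Delta_*/2$, so $c^*=0$ and $P^*=\Delta/\Delta_*$.
\end{proof}

\subsection{The dual weights}
Let $\widehat a,\widehat b,\widehat s_1,\widehat s_2$ be the sums of a dual maximizer $\widehat{\bs\alpha}$ over $I_1,I_2,O_1,O_2$.

\begin{theorem}[Limit of the dual weights]\label{thm:dual}
Assume (A1), (A2), and (S). Then $\norm{\widehat{\bs\alpha}-\bs\alpha^*}_{\widetilde G}^2=\op(F^*)$. Each of
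\[
\Delta|\widehat a+\widehat b-a^*-b^*|,\qquad
\tau_1|\widehat a-a^*|,\qquad
\tau_2|\widehat b-b^*|
\]
is $\op(1)$, and so is $\kappa_i|\widehat s_i-s_i^*|$ whenever $\kappa_i=O(\Delta_*)$.
\end{theorem}
\begin{proof}
Put $\bs\delta=\widehat{\bs\alpha}-\bs\alpha^*$. By \eqref{eq:duality}, $\bs\delta^\T\bs G\bs\delta=\norm{\hw-\ws}^2$ and $\sum_j|\delta_j|\le\norm{\hw}^2+2F^*=O_P(F^*)$. Since $\Delta_*F^*=O(1)$, Lemma~\ref{lem:gram} and Theorem~\ref{thm:main} give
\[
(1-\epsilon)\norm{\bs\delta}_{\widetilde G}^2
\le\norm{\hw-\ws}^2+\epsilon\Delta_*\Big(\sum_j|\delta_j|\Big)^2=\op(F^*).
\]
Now let $(B,\omega)$ be $(I,p)$, $(I_i,\tau_i)$, or $(O_i,\kappa_i)$, with $\omega=O(\Delta_*)$. Then $\omega(\sum_{j\in B}\delta_j)^2\le N\norm{\bs\delta}_{\widetilde G}^2$. This is immediate in the first case, and in the other two it follows from $\omega\le D_j$ on $B$. Multiply by $\omega$ and use $\omega F^*=O(1)$.
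\end{proof}

\section{Discussion}

Theorem~\ref{thm:exact} and Corollary~\ref{cor:explicit} contain Theorems 5.1 and 7.2 of \citet{nakayama2026b}. Together with them, Theorems~\ref{thm:main} and~\ref{thm:dual} contain Theorems 5.5, 6.2, 6.3, and 7.4 of that paper. With no outliers, $u_1=u_2=1$ and $h=\Delta_*$, and \eqref{eq:star} gives the limiting values found by \citet{nakayama2017}.

Two features account for the simplification. First, to determine the classifier we apply the Gram remainder to a single deterministic vector, in \eqref{eq:scores}. We therefore need neither a uniform comparison of objectives on the dual cone nor a stability result for the dual maximizer. Second, the averaged constraints \eqref{eq:average} bound the intercept from both sides, whichever points are support vectors. The original proof instead solves for it on a group known to be active, using class-1 inliers in one setting and outliers in the other. This is why our argument does not separate the two settings.

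Condition (S) also admits two-sided configurations excluded by (A4). For example, if $\tau_1=\tau_2$, it allows $\kappa_1/\Delta_*\to\infty$ together with $\kappa_2/\Delta_*\to0$. It cannot simply be deleted. Take Gaussian populations with identity covariance and $\Delta=d$, and give each class one nonrandom outlier at the same point, at distance one from $\bs\mu_*$. Then (A1) and (A2) hold, but the classes are never separable.

Like the original, our proof keeps the sample sizes fixed and uses the near-orthogonality in (A2). The same method may apply to correlated outlier directions, where the first task would be to find weights that replace those of Lemma~\ref{lem:weights}.

\end{document}
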